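\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{propB}{Proposition B}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\dist}{\operatorname{dist}}

\title{One Convex Regularizer for All Sampling Masks:\\
Polyhedral Norms That Reproduce Deep Networks\\ and Approach the Bayes Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a convex regularizer can reconstruct images from limited data when it must be chosen before the sampling mask. The measurements come from a known pool of shots, such as the lines of k-space. We convert any ReLU reconstruction network into a single convex regularizer of comparable evaluation cost. For every mask of a given size, its minimizer is exactly the output of the network, provided that this output fits the data and that its predicted shots are weaker than the measured ones. For odd, bias-free networks, the regularizer can be a polyhedral norm. We deduce an oracle inequality, with leading constant one, relative to the Bayes risk of an arbitrary prior. One regularizer is then asymptotically Bayes-optimal for all Cartesian masks on filtered sub-Gaussian noise. For any prior, the same holds on average over a subexponential list of Gaussian operators. Finally, we prove that this range is exact. For binary signals of length $d$, sampled below the Donoho--Tanner threshold, one convex regularizer can serve $L$ Gaussian operators with vanishing error if and only if $\log L=o(d)$.
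\end{abstract}

\section{Introduction}
In magnetic resonance imaging (MRI) and in tomography, an image $\M x\in\R^d$ is measured in \emph{shots}, each of which delivers a line of Fourier samples or one projection. The scanner determines the pool of available shots. To shorten the acquisition, one records only a subset of them, the \emph{mask}, which may change from one scan to the next.

There are two common ways of filling in the missing data. One is to train a deep network that maps measurements to images. This is accurate, but it can create structures that are not there \cite{Gottschling}. The other is to minimize a convex regularizer among the images that fit the data. The regularizer may be learned \cite{Goujon23,Mukherjee}, and it is meant to be reused when the mask changes.

Unser and Ducotterd \cite{UD} ask how far learning can take the second approach. They show that amplitude equivariance leads to norms and that polyhedral norms approximate all norms. They leave open the ultimate performance of convex regularization, as well as the design of an architecture that is both universal and easy to train. Earlier work on performance falls into two groups.

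\textbf{(i) Regularizers that ignore the operator.} With Gaussian measurements, convex recovery has sharp phase transitions \cite{ALMT,CRPW}. For binary signals, $\ell_\infty$-minimization needs about $d/2$ measurements \cite{DT,MR}, although a single one determines the signal. Celentano and Montanari \cite{CM} prove that a gap to the Bayes risk persists for a broad class of permutation-invariant convex penalties. Tan, Yang, and Rush \cite{TYR} obtain a barrier for separable penalties and rotationally invariant operators. Recent regularizers for imaging give up convexity to gain accuracy \cite{MFoE,Goujon24}.

\textbf{(ii) Regularizers built for one operator.} In Gaussian noise, the posterior mean solves a penalized least-squares problem whose penalty depends on the operator and is generally nonconvex \cite{GM}. In control theory, continuous maps and piecewise-affine maps are known to be solution maps of suitably designed parametric convex programs \cite{BDN,HGL}. These constructions have to be redone whenever the operator changes.

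Imaging lies between the two, since the pool is known and the mask is not. Which performance can \emph{one} convex regularizer achieve on all masks? Our contribution is threefold.
\begin{enumerate}
\item \emph{An exact representation} (Theorem~\ref{thm:compile}). A network that handles exponentially many masks is reproduced by one convex regularizer, which never receives the mask as an input. The idea is that a convex functional can read the mask off the reconstruction, as the set of its strongest shots.
\item \emph{An oracle inequality} (Theorem~\ref{thm:oracle}). For every prior, the excess over the Bayes risk is at most the cost of damping the missing shots to the level of the measured ones. For Cartesian MRI of filtered sub-Gaussian noise, the relative excess is $O(d^{-1/2}\log d)$ for all masks of a given size. For $L$ Gaussian operators with $M$ rows, it is $O(M^{-1}\log(LM))$ on average, whatever the prior. A variant covers the random sampling of individual frequencies.
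\item \emph{A sharp threshold} (Theorem~\ref{thm:threshold}). The barrier at $d/2$ disappears for lists of $e^{o(d)}$ Gaussian operators. It returns for lists of $e^{ad}$ operators, however small $a>0$ may be, even when the regularizer is designed with full knowledge of the list.
\end{enumerate}

Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:arch} constructs the regularizer. We compare it with the Bayes estimator in Section~\ref{sec:bayes} and prove the converse in Section~\ref{sec:limit}. Appendix A lists the probabilistic tools. Appendix B shows that the remainder in the oracle inequality has the right order.

\section{Problem Formulation}\label{sec:form}
\subsection{Shots, Masks, and Risks}
A \emph{pool} is a family of matrices $\M A_j\in\R^{b_j\times d}$, $j=1,\dots,n$, called shots. We stack them into $\M A\in\R^{N\times d}$. A \emph{mask} is a set $S\subset\{1,\dots,n\}$, and a \emph{$k$-mask} is one with $|S|=k$, where $1\le k\le n$ is fixed. The operator $\M H_S$ is obtained from $\M A$ by setting the blocks outside $S$ to zero, so that all data lie in the same space $\R^N$. As in \cite{UD}, we work with the noise-free problem
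\begin{equation}\label{eq:var}
f_{g,S}(\M y)=\arg\min\{g(\M s):\ \M H_S\M s=\M y\},
\end{equation}
where $g:\R^d\to\R$ is convex. Noise is addressed in Section~\ref{sec:disc}.

Let $\M x$ be a random image with $\E\|\M x\|_2^2<\infty$. We charge $g$ for its worst solution and define
\begin{equation}
R(g,S)=\E\sup\big\{\|\hat{\M s}-\M x\|_2^2:\ \hat{\M s}\in f_{g,S}(\M H_S\M x)\big\}.
\end{equation}
The benchmark is the Bayes risk $R^*(S)=\inf_D\E\|D(\M H_S\M x)-\M x\|_2^2$, for which a separate decoder $D$ is chosen for each mask. The statements of Section~\ref{sec:bayes} hold in each of the following two versions.
\begin{itemize}
\item \emph{General version.} A decoder is any measurable map $\R^N\to\R^d$. A regularizer is a coercive maximum of finitely many affine functions.
\item \emph{Equivariant version.} A decoder must also satisfy $D(a\M y)=aD(\M y)$ for all $a\in\R$. A regularizer is a polyhedral norm.
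\end{itemize}
The restriction on $D$ in the second version is needed because norm minimization is itself amplitude-equivariant.

In both versions, the square-integrable estimates $D(\M y)$ computed from a random vector $\M y$ form a closed subspace of $L^2$, as one sees by passing to almost surely convergent subsequences. The Bayes estimate $\hat{\M x}$ is the orthogonal projection of $\M x$ on this subspace. The next lemma bounds the price of constraining it.

\begin{lemma}\label{lem:proj}
Let $C(\M y)$ be a nonempty closed convex set that depends measurably on $\M y$, with $C(a\M y)=aC(\M y)$ for $a\neq0$ and $\E\dist^2(\M x,C(\M y))<\infty$. Then the projection $\tilde{\M x}$ of $\hat{\M x}$ on $C(\M y)$ is given by a decoder, and
\[
\E\|\tilde{\M x}-\M x\|_2^2\le\E\|\hat{\M x}-\M x\|_2^2+\E\dist^2(\M x,C(\M y)).
\]
\end{lemma}
\begin{proof}
Projection on $C(\M y)$ preserves measurability, equivariance, and square integrability. Hence $\hat{\M x}-\tilde{\M x}$ is orthogonal to $\M x-\hat{\M x}$ in $L^2$, and the excess risk is $\E\|\hat{\M x}-\tilde{\M x}\|_2^2$. Let $\M x'$ be the projection of $\M x$ on $C(\M y)$. Since $\langle\hat{\M x}-\tilde{\M x},\M x'-\tilde{\M x}\rangle\le0$, we have
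\[
\E\|\hat{\M x}-\tilde{\M x}\|_2^2=\E\langle\hat{\M x}-\tilde{\M x},\M x-\tilde{\M x}\rangle\le\E\langle\hat{\M x}-\tilde{\M x},\M x-\M x'\rangle .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Visible Masks}
We equip each $\R^{b_j}$ with a norm $\|\cdot\|_{(j)}$ and call $e_j(\M s)=\|\M A_j\M s\|_{(j)}$ the \emph{strength} of shot $j$. These norms are ours to choose. In particular, they can compensate for the decay of the spectrum. The sum of the $r$ largest strengths,
\[
T_r(\M s)=\max_{|S|=r}\sum_{j\in S}e_j(\M s),
\]
is a seminorm, with $T_0=0$.

\begin{definition}
Let $0<\alpha\le1$. A $k$-mask $S$ is \emph{$\alpha$-visible} in $\M s$ if
\[
\max_{j\notin S}e_j(\M s)<\alpha\min_{j\in S}e_j(\M s),
\]
where an empty maximum is zero. For $\alpha=1$, we simply say that $S$ is \emph{visible}.
\end{definition}
This is an open condition on $\M s$. In MRI, it says that the acquired lines stand out in the whitened spectrum of the reconstruction.

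\section{A Universal Mask-Independent Architecture}\label{sec:arch}
A \emph{ReLU network} $F:\R^N\to\R^d$ has preactivations $z_1,\dots,z_p$. Each of them, and each output, is an affine function of the input and of the preceding $(z_l)_+$. The network is \emph{bias-free} if all these functions are linear.

\begin{theorem}[Networks as convex regularizers]\label{thm:compile}
Let $F$ be a ReLU network and $0<\alpha<1$. There exist a convex function $g$ on $\R^d$ and a function $c$ on $\R^N$ such that
\begin{equation}\label{eq:identity}
g(\M s)=\|\M s-F(\M H_S\M s)\|_1+c(\M H_S\M s)
\end{equation}
whenever a $k$-mask $S$ is $\alpha$-visible in $\M s$. In particular, if $\M H_SF(\M y)=\M y$ and $S$ is $\alpha$-visible in $F(\M y)$, then
\[
f_{g,S}(\M y)=\{F(\M y)\}.
\]
Moreover, $g$ can be chosen with the following properties.
\begin{enumerate}
\item Its evaluation takes one product with $\M A$, the $n$ shot norms, at most two passes through $F$, and $O(N+p+d)$ further operations.
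\item It is polyhedral if the shot norms are polyhedral.
\item It is a norm if $F$ is bias-free and odd.
\item If $\M A$ is injective, then $g$ is coercive, and $g(\hat{\M s})\le g(\M s)$ implies $T_k(\hat{\M s})\le2T_k(\M s)$.
\end{enumerate}
\end{theorem}

We first make the fitting term convex by adding a weighted $\ell_1$-norm of the preactivations. This is a form of the known decomposition of a network into a difference of convex functions \cite{Hartman,ZNL}. For a single operator it would suffice, much as in \cite{HGL}. The new ingredient is the gate \eqref{eq:gate}, which removes the dependence on the mask.

\begin{lemma}\label{lem:dc}
There are weights $\lambda_1,\dots,\lambda_p\ge0$ such that
\[
\Psi(\M s,\M y)=\|\M s-F(\M y)\|_1+\sum_{l=1}^p\lambda_l|z_l(\M y)|
\]
is a maximum of finitely many affine functions of $(\M s,\M y)$.
\end{lemma}
\begin{proof}
Denote the entries of $\M s-F(\M y)$ by $z_{p+1},\dots,z_{p+d}$ and give them the weight $\lambda_i=1$. Since $(z)_+=(z+|z|)/2$, each $z_i$ is an affine function of $(\M s,\M y)$ plus a sum $\sum_{l<i}w_{il}|z_l|$, with $w_{il}=0$ for $l>p$. For $l=p,\dots,1$, set $\lambda_l=2\sum_{i>l}\lambda_i|w_{il}|$.

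We expand $\Psi=\sum_i\lambda_i|z_i|$ into branches, in decreasing order of $i$, using $\mu|z_i|=\max(\mu z_i,-\mu z_i)$ for $\mu\ge0$. Suppose that every $|z_i|$ with $i>l$ had a coefficient $\mu_i\in[0,2\lambda_i]$ when it was expanded. Then the coefficient of $|z_l|$ in each branch is $\lambda_l+\sum_{i>l}\pm\mu_iw_{il}\in[0,2\lambda_l]$. By induction, the expansion can be completed, and the final branches are affine.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compile}]
Multiplying all shot norms by one constant does not affect the statement. We may therefore assume that $\|\cdot\|_\infty\le\|\cdot\|_{(j)}$. Let $K=(1+\alpha)/(1-\alpha)$. For each row $\M a_i$ of $\M A$, belonging to shot $j$, define
\begin{equation}\label{eq:gate}
q_i^\pm(\M s)=\max\big\{\pm\langle\M a_i,\M s\rangle+Ke_j(\M s)+(K-1)T_{k-1}(\M s),\ (K-1)T_k(\M s)\big\}.
\end{equation}
These functions are convex, nonnegative, and positively homogeneous. We set $\Gamma=\frac12(q^+-q^-):\R^d\to\R^N$ and
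\begin{equation}\label{eq:g}
g(\M s)=\underbrace{\Psi(\M s,\Gamma(\M s))+\lambda_0\sum_{i=1}^N\big(q_i^+(\M s)+q_i^-(\M s)\big)}_{g_0(\M s)}+\lambda T_k(\M s).
\end{equation}
Here $\lambda>0$, and $2\lambda_0$ bounds the absolute values of the coefficients of $\M y$ in all branches of $\Psi$.

\emph{Convexity.} A branch of $\Psi$ with $\M y$-coefficients $\nu_i$ contributes to $g_0$ an affine function of $\M s$ plus
\[
\sum_i(\lambda_0+\nu_i/2)\,q_i^++(\lambda_0-\nu_i/2)\,q_i^-.
\]
This is convex, and $g_0$ is the maximum over the branches.

\emph{The gate.} The $k$th largest strength is $t=T_k-T_{k-1}$. (Differences of such top-$k$ norms are also used in sparse optimization \cite{GTT}.) With this notation,
\[
q_i^\pm=(K-1)T_k+\big(\pm\langle\M a_i,\M s\rangle+Ke_j-(K-1)t\big)_+ .
\]
Let $S$ be $\alpha$-visible in $\M s$, so that $T_k=\sum_{j\in S}e_j$ and $t=\min_{j\in S}e_j$. If $j\in S$, the last parenthesis is at least $e_j-|\langle\M a_i,\M s\rangle|\ge0$, and thus $\Gamma_i(\M s)=\langle\M a_i,\M s\rangle$. If $j\notin S$, it is at most $(K+1)\alpha t-(K-1)t=0$, and thus $q_i^\pm=(K-1)T_k$. It follows that $\Gamma(\M s)=\M H_S\M s$. Furthermore, $T_k$ and all $q_i^\pm$ are determined by $\M H_S\M s$, whose nonzero blocks are exactly those in $S$. This proves \eqref{eq:identity}.

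Under the hypotheses on $F(\M y)$, we obtain $g(\M s)=g(F(\M y))+\|\M s-F(\M y)\|_1$ for all feasible $\M s$ near $F(\M y)$. A strict local minimizer of a convex problem is its only solution.

\emph{Further properties.} Items 1 and 2 are read off \eqref{eq:gate} and \eqref{eq:g}. If $F$ is bias-free, then $g$ is nonnegative and positively homogeneous. In that case, $g(\M s)=0$ forces $\M A\M s=\M 0$ and then $\M s=F(\M 0)=\M 0$. If $F$ is also odd, we replace $g_0(\M s)$ by $\frac12(g_0(\M s)+g_0(-\M s))$. This preserves the form \eqref{eq:identity} and makes $g$ a norm.

Finally, if $\M A$ is injective, then $T_k$ is a norm, and $g_0$ is Lipschitz with respect to it, say with constant $\Lambda>0$. For $\lambda=3\Lambda$, the function $g$ is coercive. The inequality $g(\hat{\M s})\le g(\M s)$ then gives $3T_k(\hat{\M s})\le3T_k(\M s)+T_k(\hat{\M s}-\M s)$, and Item 4 follows from the triangle inequality.
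\end{proof}

The architecture \eqref{eq:g} is trained by fitting $F$ in an ordinary regression. The weights that ensure convexity are computed afterwards, so no differentiation through \eqref{eq:var} is needed. For Fourier shots, if the strengths are shift-invariant and $\M s\mapsto F(\M H_S\M s)$ commutes with shifts, then averaging $g$ over all shifts preserves the form \eqref{eq:identity}.

The theorem applies equally to a network that inserts a false structure into the missing shots, as long as the mask stays visible. Convexity and independence from the mask are therefore, by themselves, no safeguard against hallucinations.

\section{Comparison with the Bayes Estimator}\label{sec:bayes}
\subsection{An Oracle Inequality}
We now assume that $\M A$ is injective and fix $\kappa$ such that $\|\cdot\|_2\le\kappa T_k$. The \emph{visibility cost} of a $k$-mask $S$ at $\M x$ is
\[
\rho_S(\M x)=\inf\{\|\M s-\M x\|_2:\ \M H_S\M s=\M H_S\M x\text{ and $S$ is visible in }\M s\}.
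\]
Any such $\M s$ has $T_k(\M s)\le T_k(\M x)$, so that $\|\M s-\M x\|_2\le2\kappa T_k(\M x)$. If there is none, we set $\rho_S(\M x)=4\kappa T_k(\M x)$.

\begin{theorem}[One regularizer for all masks]\label{thm:oracle}
For every prior and every $\epsilon>0$, there is a regularizer $g$ such that, for all $k$-masks $S$,
\begin{equation}\label{eq:oracle}
R(g,S)\le R^*(S)+\E\,\rho_S(\M x)^2+\epsilon .
\end{equation}
\end{theorem}

The remainder does not involve the complexity of the prior or of its Bayes decoders. For the proof, fix $0<\beta<1$. If the nonzero blocks of $\M y\in\R^N$ form a $k$-mask $S$, let
\[
C_\beta(\M y)=\Big\{\M s:\ \M H_S\M s=\M y,\quad e_j(\M s)\le\beta\min_{i\in S}\|\M y_i\|_{(i)}\ \text{ for }j\notin S\Big\}.
\]
We call $\M y$ \emph{admissible} if this set is defined and nonempty. For all other $\M y$, we put $C_\beta(\M y)=\R^d$. Lemma~\ref{lem:proj} applies to $C_\beta$.

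\begin{lemma}\label{lem:transfer}
For every decoder $D$, there is a sequence of regularizers $g_i$ with the following properties.
\begin{enumerate}
\item For every mask $S$, all points of $f_{g_i,S}(\M H_S\M x)$ are within distance $4\kappa T_k(\M x)$ of $\M x$.
\item Almost surely, the following holds for every mask $S$ and every $k$-mask $S'\subset S$ such that $\M y=\M H_{S'}\M x$ is admissible. If $\|\M s-D(\M y)\|_1$ has a unique minimizer $\tilde{\M s}$ subject to $\M H_S\M s=\M H_S\M x$, and if $\tilde{\M s}\in C_\beta(\M y)$, then the sets $f_{g_i,S}(\M H_S\M x)$ converge to $\{\tilde{\M s}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
ReLU networks form a vector lattice and can take arbitrary values at any two points. By the lattice form of the Stone--Weierstrass theorem and by Lusin's theorem, there are networks $F_i$ that converge to $D$ almost everywhere for the sum of the laws of the $\M H_{S'}\M x$. In the equivariant version, we apply this argument to bias-free networks on the unit sphere, with the symmetrized radial image of that measure, and then take odd parts.

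Choose $0<\zeta\le1/3$ and $\alpha$ with $(1+\zeta)\beta<\alpha<1$. By the density of polyhedral norms (see \cite{UD}), there are polyhedral shot norms whose strengths satisfy $e_j\le e_j'\le(1+\zeta)e_j$. Let $g_i$ be given by Theorem~\ref{thm:compile} for $F_i$ and these norms. By Item 4 of that theorem, every solution satisfies $\|\hat{\M s}-\M x\|_2\le3(1+\zeta)\kappa T_k(\M x)$. This is the first claim.

For the second claim, $S'$ is $\alpha$-visible in $\tilde{\M s}$ for the strengths $e'_j$. Hence, on a feasible neighborhood of $\tilde{\M s}$ that does not depend on $i$, the function $g_i$ equals $\|\M s-F_i(\M y)\|_1$ up to a constant. The latter converges uniformly to $\|\M s-D(\M y)\|_1$. On any small feasible sphere around $\tilde{\M s}$, the values of $g_i$ therefore eventually exceed $g_i(\tilde{\M s})$. By convexity, all solutions then lie inside that sphere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
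Let $D_S$ be a Bayes decoder for $S$. If the nonzero blocks of $\M y$ form a $k$-mask $S$, let $D(\M y)$ be the projection of $D_S(\M y)$ on $C_\beta(\M y)$. Otherwise, let $D(\M y)=\M 0$. We apply Lemma~\ref{lem:transfer} with $S'=S$ and $\tilde{\M s}=D(\M y)$, where $\M y=\M H_S\M x$. Dominated convergence and Lemma~\ref{lem:proj} yield
\[
\limsup_iR(g_i,S)\le R^*(S)+\E\,\psi_\beta^2,\qquad
\psi_\beta=\begin{cases}\dist(\M x,C_\beta(\M y)),&\M y\text{ admissible},\\ 4\kappa T_k(\M x),&\text{otherwise.}\end{cases}
\]
We have $\psi_\beta\le4\kappa T_k(\M x)$ and $\psi_\beta\to\rho_S(\M x)$ as $\beta\uparrow1$. Since there are finitely many masks, it remains to take $\beta$ close to one and then $i$ large.
\end{proof}

Below, $C$ and $c$ denote positive absolute constants. We will use the trivial bound $R(g,S)\le9\,\E\|\M x\|_2^2$, which holds for any polyhedral norm with $\|\cdot\|_2\le g\le2\|\cdot\|_2$.

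\subsection{Cartesian MRI}
Partition the frequencies into $n$ sets that are symmetric under $\omega\mapsto-\omega$, and let $\M P_1,\dots,\M P_n$ be the corresponding orthogonal projectors. For weighted strengths $e_j(\M s)=\|\M P_j\M s\|_2/w_j$, the cost is explicit. Whenever $t=\min_{i\in S}e_i(\M x)>0$,
\begin{equation}\label{eq:clip}
\rho_S(\M x)^2=\sum_{j\notin S}w_j^2\,\big(e_j(\M x)-t\big)_+^2 .
\end{equation}
It is small as soon as the normalized shots have nearly equal strengths, which is typical of long shots.

\begin{corollary}\label{cor:mri}
Let $d\ge2$, and let each shot contain at least $b$ frequencies. Let $\M x=a\M G\boldsymbol\xi$, where $\M G$ is an invertible circular convolution, $\boldsymbol\xi$ has independent centered entries of unit variance and sub-Gaussian norm at most $\tau$, and $a$ is an independent square-integrable contrast factor. Then there is a regularizer $g$ such that, for all $\binom nk$ masks of size $k$,
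\[
R(g,S)\le R^*(S)+C\tau^4\,\frac{\log d}{b}\,\E\|\M x\|_2^2 .
\]
\end{corollary}
For the Cartesian lines of a square image, one can take $b=\sqrt d$.
\begin{proof}
Let $b_j$ be the rank of $\M P_j$. We choose $e_j(\M s)=\|\M G^{-1}\M P_j\M s\|_2/\sqrt{b_j}$, so that $e_j(\M x)=|a|\,\|\M P_j\boldsymbol\xi\|_2/\sqrt{b_j}$. We may take $\kappa^2=d\|\M G\|_{\rm op}^2\le d\,\E\|\M G\boldsymbol\xi\|_2^2$. Since $\rho_S(a\M s)=|a|\rho_S(\M s)$, it suffices to bound $\E\rho_S^2$ when $a=1$.

Let $\eta=C_0\tau^2\sqrt{\log d/b}$, with $C_0$ large. In view of the trivial bound, we may assume $\eta\le1/3$. By \eqref{eq:HW}, we have $|e_j(\M x)-1|\le\eta$ for all $j$, except with probability $d^{-8}$. On this event, multiplying the missing shots by $1-3\eta$ makes $S$ visible, because $(1-3\eta)(1+\eta)<1-\eta$. Thus $\rho_S(\M x)\le3\eta\|\M x\|_2$.

Also by \eqref{eq:HW}, the $L^4$-norm of $T_k(\M x)$ is at most $C\tau^2d$. By Cauchy--Schwarz, the exceptional event contributes at most $C\tau^4\kappa^2d^{-2}\le C\tau^4d^{-1}\E\|\M x\|_2^2$ to $\E\rho_S^2$. Theorem~\ref{thm:oracle} gives the result.
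\end{proof}

\subsection{Gaussian Shots and Arbitrary Priors}
With a random pool, the strengths concentrate for every signal, and no model of the image is needed.

\begin{corollary}\label{cor:gauss}
Let $\M A_1,\dots,\M A_n\in\R^{b\times d}$ have independent $\mathcal N(0,1/b)$ entries, with $kb\le d/2$. Fix any prior. For almost every pool, there is a regularizer $g$ with $R(g,S)\le R^*(S)+\Delta_S$ for all $k$-masks $S$, where
\[
\E_{\rm pool}\,\Delta_S\le C\,\frac{\log(2nb)}{b}\,\E\|\M x\|_2^2 .
\]
\end{corollary}
\begin{proof}
We add the identity to the pool as a shot $\M A_0$ that is never measured, and we use Euclidean shot norms. Then $\kappa=1$. Let $\eta=C_0\sqrt{\log(2nb)/b}$. We may assume $\eta\le1/20$.

Fix $S$ and a unit vector $\M x$, and let $\M P$ be the projector on the row space of $\M H_S$. Consider the event on which
\[
|e_j(\M x)-1|\le\eta\ \text{ for all }j,\qquad\|\M P\M x\|_2\le\tfrac34,\qquad e_j(\M P\M x)\le(1+\eta)\|\M P\M x\|_2\ \text{ for }j\notin S .
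\]
The shots outside $S$ are independent of $\M P$. Moreover, $\|\M P\M x\|_2$ is distributed as $\|\M P_0\M z\|_2/\|\M z\|_2$, where $\M z$ is standard Gaussian and $\M P_0$ is a fixed projector of rank at most $d/2$. By \eqref{eq:HW}, the event fails with probability at most $Cne^{-cb\eta^2}\le(2nb)^{-6}$, if $C_0$ is large.

On this event, $\M s=(1-10\eta)\M x+10\eta\M P\M x$ fits the data. For $j\notin S$, it satisfies $e_j(\M s)\le(1+\eta)(1-\frac52\eta)<1-\eta$. Hence $\rho_S(\M x)\le10\eta$. The $L^4$-norm of $T_k(\M x)$ is at most $4n$, so the exceptional event contributes at most $C/b$ to $\E_{\rm pool}\,\rho_S(\M x)^2$. We conclude by homogeneity, Fubini's theorem, and Theorem~\ref{thm:oracle}.
\end{proof}

\subsection{Random Sampling of Individual Frequencies}
The strengths of short shots do not concentrate. One can then acquire $m>k$ shots and let the gate select the $k$ strongest ones. Few of the missing shots exceed that level.

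\begin{theorem}\label{thm:short}
Let the shots correspond to orthogonal projectors $\M P_j$ that sum to the identity, with $e_j(\M s)=\|\M P_j\M s\|_2$. Assume that the $e_j(\M x)$ are almost surely distinct and nonzero, and that
\[
\E\exp\Big(\frac{n\,e_j(\M x)^2}{\tau^2\,\E\|\M x\|_2^2}\Big)\le2\quad\text{for all }j .
\]
Let $S$ be a uniformly random mask of size $m\ge k$, independent of $\M x$, and let $S'\subset S$ consist of its $k$ strongest shots. Let $R'$ be the Bayes risk for estimating $\M x$ from $\M H_{S'}\M x$. For every $\epsilon>0$, there is a regularizer $g$, independent of $S$, such that
\[
\E_S\,R(g,S)\le R'+\tau^2\,\frac km\log\frac{em}{k}\;\E\|\M x\|_2^2+\epsilon .
\]
\end{theorem}
\begin{proof}
After an orthogonal change of basis, the $\M P_j$ are coordinate projectors. Put $\M y=\M H_{S'}\M x$, which is almost surely admissible, and $t=\min_{j\in S'}e_j(\M x)$. Let $D(\M y)$ be the projection of the Bayes estimate on $C_\beta(\M y)$. By Lemma~\ref{lem:proj},
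\[
\E\|D(\M y)-\M x\|_2^2\le R'+\E\sum_{j\notin S'}(e_j(\M x)-\beta t)_+^2 .
\]
The point $\tilde{\M s}$ in Lemma~\ref{lem:transfer} agrees with $\M x$ on $S$ and with $D(\M y)$ elsewhere, so $\|\tilde{\M s}-\M x\|_2\le\|D(\M y)-\M x\|_2$. It belongs to $C_\beta(\M y)$ unless a shot in $S\setminus S'$ is stronger than $\beta t$. Since there are no ties, the probability of this exception vanishes as $\beta\uparrow1$. Both parts of Lemma~\ref{lem:transfer} then give a regularizer with
\[
\E_S\,R(g,S)\le R'+n\,\E\big[e_J(\M x)^2\,1_{\{e_J(\M x)>t\}}\big]+\epsilon,
\]
where $J$ is an independent uniform index.

Given $\M x$, the rank of $t$ among all $n$ strengths has mean $k(n+1)/(m+1)\le kn/m$. Hence $\Prob(e_J(\M x)>t)\le k/m$. By Jensen's inequality, a variable with $\E e^Z\le2$ satisfies $\E[Z1_E]\le\pi\log(e/\pi)$ for every event $E$ of probability $\pi$. As this bound increases on $(0,1]$, the claim follows.
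\end{proof}

As an example, let $d$ be an odd prime, let the shots be the sets $\{\omega,-\omega\}$, and let $\M x$ have $r\ge2$ independent standard Gaussian entries on an independent random support. The $e_j^2$ are distinct nonzero quadratic forms in these entries, with means at most $2r/n$. The hypotheses therefore hold with $\tau^2=6$. Any $2r$ frequencies determine an $r$-sparse vector \cite{Tao}, so that $R'=0$ for $k=r+1$. One polyhedral norm thus reaches any fixed relative mean-square error from $O(r)$ random frequencies, without the usual factor $\log(d/r)$.

\section{How Many Operators Can One Regularizer Serve?}\label{sec:limit}
\subsection{The Threshold}
Let $\M x$ be uniform on $\{-1,1\}^d$, and let $\M H_1,\dots,\M H_L$ be independent Gaussian matrices with $M=\lfloor\delta d\rfloor$ rows. This is a pool with $n=L$ and $k=1$. The best error per pixel is
\[
\mathcal E=\inf_g\frac1{Ld}\sum_{l=1}^LR(g,\{l\}).
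\]
The infimum is taken after the matrices are drawn. It may range over all coercive convex functions on $\R^d$ or only over polyhedral norms. For $\delta>1/2$, the $\ell_\infty$-norm recovers $\M x$ with high probability \cite{DT,MR}, so the case of interest is $\delta<1/2$.

\begin{theorem}[Capacity of a convex regularizer]\label{thm:threshold}
Let $0<\delta<1/2$ and $L=L(d)$. As $d\to\infty$,
\[
\mathcal E\to0\ \text{ in probability}\quad\Longleftrightarrow\quad\log L=o(d).
\]
More precisely, $\E\,\mathcal E\le C\log(2LM)/M$ for $M\ge2$. Conversely, there are $c_\delta,C_\delta>0$ such that, if $\ell=\min(\log L,d)\ge C_\delta\sqrt d$, then
\[
\mathcal E\ge c_\delta\,(\ell/d)^2\quad\text{with probability at least }1-e^{-d}.
\]
\end{theorem}

The upper bound is Corollary~\ref{cor:gauss}. Indeed, for $M\ge2$, linearly independent vertices of the cube almost surely have linearly independent images, so that $R^*=0$ in both versions.

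For the lower bound, the usual descent-cone argument is unavailable because $g$ depends on the matrices. We instead use a property of the list that does not involve $g$. It implies that too many supporting hyperplanes of a level set at one vertex would cut off the nearby vertices.

\subsection{Supporting Geometry of the Row Spaces}
Let $E_l$ be the row space of $\M H_l$. In the rest of this section, constants may depend on $\delta$, and $d$ is large. For $0<\epsilon<1$, let
\[
Q=\Big\{\M q\in\R^d:\ \|\M q\|_2\le\sqrt{2/\epsilon},\quad\|\M q_+\|_2\le2,\quad\sum_iq_i\ge-\epsilon\sqrt d\Big\}.
\]
Given a vertex $\M x$, we say that $\M u$ \emph{dominates} $\M q$ if $x_iu_i\ge q_i$ for all but at most $\epsilon d$ indices $i$.

\begin{lemma}\label{lem:envelope}
There are $\epsilon,c_1,m_0>0$ such that the following holds with probability at least $1-e^{-d}$. For every vertex $\M x$ and every $\M q\in Q$, fewer than $L_0=\max(m_0,Le^{-c_1d})$ of the spaces $E_l$ contain a unit vector that dominates $\M q$.
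\end{lemma}
\begin{proof}
Take an $\epsilon$-net of $Q$, contained in $Q$, with at most $e^{C(\epsilon)d}$ points. Fix a net point $\M q'$ and a vertex, which we may take to be $(1,\dots,1)$ by symmetry. Let $U$ be the set of unit vectors that dominate some $\M q\in Q$ with $\|\M q-\M q'\|_2\le\epsilon$.

For such $\M u$ and $\M q$, we have $\M u\ge\M q-(\M q-\M u)_+$. The last vector has norm at most $3$ and at most $\epsilon d$ nonzero entries. For a standard Gaussian vector $\M z=\M z_+-\M z_-$, it follows that
\[
\langle\M z,\M u\rangle\le\|\M z_+\|_2-\langle\M z_-,\M q'\rangle+\epsilon\|\M z\|_2+3\max_{|J|\le\epsilon d}\|\M z_J\|_2 .
\]
The right-hand side does not depend on $\M u$. Taking expectations and using \eqref{eq:sparse}, we bound the Gaussian width by
\[
w(U)\le\big(\sqrt{1/2}+C\sqrt{\epsilon\log(e/\epsilon)}\big)\sqrt d .
\]
Let $\gamma=(\sqrt{1-\delta}-\sqrt{1/2})/3$, which is positive because $\delta<1/2$. We fix $\epsilon$ so small that $w(U)\le(\sqrt{1-\delta}-2\gamma)\sqrt d$. By \eqref{eq:gordon}, each $E_l$ meets $U$ with probability at most $e^{-2c_1d}$, where $c_1=\gamma^2/4$.

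The spaces are independent. The probability that at least $L_0$ of them meet $U$ is therefore at most $(eLe^{-2c_1d}/L_0)^{L_0}\le e^{-c_1m_0d/2}$. For a large constant $m_0$, a union bound over the net and the $2^d$ vertices completes the proof.
\end{proof}

\begin{lemma}\label{lem:flip}
There is $c_2\in(0,1)$ such that the following holds on the event of Lemma~\ref{lem:envelope}, when $\ell$ exceeds a large constant. Let $\M x$ be a vertex, let $I$ be a set of at least $L/4$ indices, and let $\M u_l\in E_l$, $l\in I$, be unit vectors. If $\M x'$ is obtained by flipping a uniformly random set of $r=\lfloor c_2\ell\rfloor$ coordinates of $\M x$, then
\[
\E\max_{l\in I}\langle\M u_l,\M x'-\M x\rangle\ge\epsilon r/\sqrt d .
\]
\end{lemma}
\begin{proof}
Write $v_{li}=x_iu_{li}$. For $J\subset I$ with $|J|\ge2L_0$, let $q_i(J)$ be the $\lceil\epsilon|J|/2\rceil$th smallest of the numbers $v_{li}$, $l\in J$. We claim that
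\begin{equation}\label{eq:quantile}
\|\M q(J)\|_2\le\sqrt{2/\epsilon}\qquad\text{and}\qquad\sum_iq_i(J)<-\epsilon\sqrt d .
\end{equation}
Let $\sigma_i^2$ be the mean of $v_{li}^2$ over $J$, so that $\sum_i\sigma_i^2=1$. A fraction at least $\epsilon/2$ of the values is at most $q_i$, and a fraction less than $\epsilon/2$ is strictly below $q_i$. Hence $q_i^2\le2\sigma_i^2/\epsilon$ if $q_i<0$, and $q_i^2\le2\sigma_i^2$ if $q_i>0$. The two norm bounds in the definition of $Q$ follow. By Markov's inequality, at least half of the $\M u_l$, $l\in J$, dominate $\M q(J)$. Lemma~\ref{lem:envelope} then gives $\M q(J)\notin Q$, which proves \eqref{eq:quantile}.

We reveal the flipped coordinates $i_1,\dots,i_r$ in random order. Starting from $J_0=I$, we keep
\[
J_t=\{l\in J_{t-1}:\ v_{li_t}\le q_{i_t}(J_{t-1})\}.
\]
Then $|J_t|\ge(\epsilon/2)^tL/4$. For small $c_2$, this remains at least $2L_0$ up to $t=r$, and we also have $r\le\epsilon^3d/8$. The coordinates already revealed contribute at most $\sqrt{2r/\epsilon}\le\epsilon\sqrt d/2$, in absolute value, to the sum in \eqref{Eq:quantile-placeholder}. Consequently,
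\[
\E[q_{i_t}(J_{t-1})\mid i_1,\dots,i_{t-1}]\le-\frac{\epsilon}{2\sqrt d}.
\]
Any $l\in J_r$ satisfies $\langle\M u_l,\M x'-\M x\rangle=-2\sum_tv_{li_t}\ge-2\sum_tq_{i_t}(J_{t-1})$. It remains to take expectations.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:threshold}]
We fix a list for which Lemma~\ref{lem:envelope} holds. As $\zeta\downarrow0$, the solutions for $g+\zeta\|\cdot\|_2^2$ converge to solutions for $g$, and there are finitely many pairs $(l,\M x)$. We may thus assume that $g$ is strictly convex.

Let $\bar R$ be the mean of $R(g,\{l\})$, and let $\phi_l(\M x)=\min\{g(\M s):\M H_l\M s=\M H_l\M x\}$. Let $\theta$ be a median of $\phi_l(\M x)$ for uniform $(l,\M x)$. Put $B=\{g\le\theta\}$ and $h(\M x)=\dist(\M x,B)$.

With probability at least $1/2$, the solution lies in $B$, in which case its error is at least $h(\M x)$. The function $h$ is convex and $1$-Lipschitz, so its variance is at most $2$ by \eqref{eq:ES}. The triangle inequality in $L^2$, restricted to that event, gives
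\begin{equation}\label{eq:near}
\E h\le\sqrt{2\bar R}+2 .
\end{equation}

Next, we show that
\begin{equation}\label{eq:far}
\E h\ge\epsilon r/(3\sqrt d).
\end{equation}
If $\theta=\min g$, then $B$ is a point and $h(\M x)+h(-\M x)\ge2\sqrt d$, so \eqref{eq:far} holds. Otherwise, consider a pair with $\phi_l(\M x)\ge\theta$. The convex function $\phi_l$ is constant along $\ker\M H_l$ and is not minimal at $\M x$. It therefore has a nonzero subgradient there, which lies in $E_l$. Let $\M u_l$ be its normalization. Every $\M s\in B$ has $\phi_l(\M s)\le\theta$, and hence $\langle\M u_l,\M s-\M x\rangle\le0$. It follows that
\[
h(\M x')\ge\langle\M u_l,\M x'-\M x\rangle\qquad\text{for all }\M x'.
\]
At least half of the pairs satisfy $\phi_l(\M x)\ge\theta$. For at least one third of the vertices, there are thus $L/4$ or more such indices $l$. We apply Lemma~\ref{lem:flip} at these vertices and use $h\ge0$ at the others. Since $\M x'$ is again uniform on the cube, we obtain \eqref{eq:far}.

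For $\ell\ge C_\delta\sqrt d$, which also forces $d$ to be large, \eqref{eq:near} and \eqref{eq:far} yield $\bar R\ge c_\delta\ell^2/d$. If $\log L\ne o(d)$, this keeps $\mathcal E$ away from zero along a subsequence.
\end{proof}

\section{Discussion}\label{sec:disc}
For limited-data problems with long shots of concentrated strength, convexity costs asymptotically nothing in accuracy, even when one regularizer has to serve all masks of a given size. This is compatible with \cite{CM,TYR} because our regularizer knows the pool, which is the case in a scanner.

The results extend to noisy orthogonal shots. With white noise of variance $\sigma^2$ on $M$ measurements, apply Theorem~\ref{thm:oracle} to $\M x+\sigma\M z$, where $\M z$ is standard Gaussian. A data-consistent estimate has error $\sigma^2M$ on the measured shots. On the others, its errors relative to $\M x$ and to $\M x+\sigma\M z$ differ by $\sigma^2(d-M)$, whatever the decoder. Any measurable choice of solution therefore exceeds the noisy Bayes risk by at most $\sigma^2M+\E\rho_S(\M x+\sigma\M z)^2+\epsilon$. This is informative when undersampling dominates the error. It says nothing about pure denoising.

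Three limitations remain. First, Theorem~\ref{thm:compile} preserves the cost of a given network, but the networks that approach the Bayes risk may be very large and sensitive to noise. Second, the weights in \eqref{eq:g} can grow exponentially with the depth, so we make no claim about the speed of first-order solvers. Third, Theorem~\ref{thm:threshold} locates the threshold but not the rate. For $\log L=ad$ with small $a$, we only know that the optimal error lies between multiples of $a^2$ and $a$.

\section*{Appendix A: Probabilistic Tools}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
Let $\boldsymbol\xi$ have independent centered entries of unit variance and sub-Gaussian norm at most $\tau$, and let $\M P$ be an orthogonal projector of rank $b$. By \cite[Theorem 2.1]{RV},
\begin{equation}\label{eq:HW}
\Prob\big(\big|\|\M P\boldsymbol\xi\|_2-\sqrt b\big|>\eta\sqrt b\big)\le2\exp(-cb\eta^2/\tau^4).
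\end{equation}
Let $\M z$ be standard Gaussian in $\R^d$. Gaussian concentration and the maximal inequality for sub-Gaussian variables \cite{BLM} give
\begin{equation}\label{eq:sparse}
\E\max_{|J|\le\epsilon d}\|\M z_J\|_2\le\sqrt{\epsilon d}+\sqrt{2\epsilon d\log(e/\epsilon)} .
\end{equation}
The Gaussian width of a compact set $U$ of unit vectors is $w(U)=\E\max_{\M u\in U}\langle\M z,\M u\rangle$. By Gordon's theorem \cite{Gordon} (see also \cite{CRPW}), a uniformly random subspace $E$ of dimension $M$ satisfies
\begin{equation}\label{eq:gordon}
\Prob(E\cap U\neq\emptyset)\le e^{-t^2/2}\quad\text{for }0<t<\sqrt{d-M-1}-w(U).
\end{equation}
Finally, let $h$ be convex and $1$-Lipschitz, and let $\M x$ be uniform on $\{-1,1\}^d$. Write $\M x^{(i)}$ for $\M x$ with its $i$th entry flipped. If $\M v$ is a subgradient at $\M x$, then $h(\M x)-h(\M x^{(i)})\le2|v_i|$. The Efron--Stein inequality \cite{BLM} therefore yields
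\begin{equation}\label{eq:ES}
\operatorname{Var}h(\M x)\le\tfrac12\sum_i\E\big(h(\M x)-h(\M x^{(i)})\big)_+^2\le2 .
\end{equation}

\section*{Appendix B: The Visibility Cost Cannot Be Removed}
In the equivariant version, the remainder in \eqref{eq:oracle} cannot be reduced in general by more than a constant factor.

\begin{propB}
Let the two shots be the two halves of $\R^2\times\R^2$, with Euclidean strengths and $k=1$. For every $0<\eta<1$, there is a prior such that $R^*(S)=0$ and $\E\rho_S^2=\eta^2/2$ for both masks, while every norm $g$ satisfies $\max_SR(g,S)\ge\eta^2/32$.
\end{propB}
\begin{proof}
Take an integer $m\ge2\pi/\eta$. Let $U$ and $V$ be the sets of unit vectors at the angles $i\pi/m$ and $(i+\frac12)\pi/m$, respectively, for $0\le i<m$. The prior is uniform on the signals $((1-\eta)\M u,\M u)$, $\M u\in U$, and $(\M v,(1-\eta)\M v)$, $\M v\in V$. The line spanned by either shot identifies the signal, so $R^*=0$. For each mask, $\rho_S$ equals $\eta$ on one half of the signals and vanishes on the other.

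Let $\phi_j(\M y)$ be the minimum of $g$ when shot $j$ equals $\M y$. This is a norm on $\R^2$. Denote by $\omega_j$ its maximum on the unit circle and by $\mu_j$ its mean over $U$. Its mean over $V$ differs from $\mu_j$ by at most $\pi\omega_j/(2m)$. For some unit vector $\M w_j$, we have $\phi_j(\M u)\ge\omega_j|\langle\M u,\M w_j\rangle|\ge\omega_j\langle\M u,\M w_j\rangle^2$ on the unit circle. Thus $\mu_j\ge\omega_j/2$.

If $((1-\eta)\M u,\M z)$ is a solution for the first mask, then $\phi_2(\M z)\le(1-\eta)\phi_1(\M u)$, and so
\[
\phi_2(\M u)\le(1-\eta)\phi_1(\M u)+\omega_2\|\M z-\M u\|_2 .
\]
With $r^2=\max_SR(g,S)$, the mean of $\|\M z-\M u\|_2$ over $U$ is at most $\sqrt2\,r$. The same holds on $V$, with the two shots exchanged. Averaging and adding the two inequalities gives
\[
\eta(\mu_1+\mu_2)\le\Big(\sqrt2\,r+\frac{\pi}{2m}\Big)(\omega_1+\omega_2).
\]
Hence $\sqrt2\,r\ge\eta/2-\eta/4$, which is the claim.
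\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp, \emph{Living on the edge: Phase transitions in convex programs with random data}, Information and Inference, 3 (2014), pp.~224--294.
\bibitem{BDN} M.~Baes, M.~Diehl, and I.~Necoara, \emph{Every continuous nonlinear control system can be obtained by parametric convex programming}, IEEE Transactions on Automatic Control, 53 (2008), pp.~1963--1967.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{CM} M.~Celentano and A.~Montanari, \emph{Fundamental barriers to high-dimensional regression with convex penalties}, Annals of Statistics, 50 (2022), pp.~170--196.
\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky, \emph{The convex geometry of linear inverse problems}, Foundations of Computational Mathematics, 12 (2012), pp.~805--849.
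\bibitem{DT} D.~L. Donoho and J.~Tanner, \emph{Counting the faces of randomly-projected hypercubes and orthants, with applications}, Discrete \& Computational Geometry, 43 (2010), pp.~522--541.
\bibitem{MFoE} S.~Ducotterd and M.~Unser, \emph{Multivariate fields of experts for convergent image reconstruction}, arXiv:2508.06490, 2025.
\bibitem{Gordon} Y.~Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, in Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1317, Springer, 1988, pp.~84--106.
\bibitem{GTT} J.~Gotoh, A.~Takeda, and K.~Tono, \emph{DC formulations and algorithms for sparse optimization problems}, Mathematical Programming, 169 (2018), pp.~141--176.
\bibitem{Gottschling} N.~M. Gottschling, V.~Antun, A.~C. Hansen, and B.~Adcock, \emph{The troublesome kernel: On hallucinations, no free lunches and the accuracy-stability trade-off in inverse problems}, arXiv:2001.01258, 2020.
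\bibitem{Goujon23} A.~Goujon, S.~Neumayer, P.~Bohra, S.~Ducotterd, and M.~Unser, \emph{A neural-network-based convex regularizer for inverse problems}, IEEE Transactions on Computational Imaging, 9 (2023), pp.~781--795.
\bibitem{Goujon24} A.~Goujon, S.~Neumayer, and M.~Unser, \emph{Learning weakly convex regularizers for convergent image-reconstruction algorithms}, SIAM Journal on Imaging Sciences, 17 (2024), pp.~91--115.
\bibitem{GM} R.~Gribonval and P.~Machart, \emph{Reconciling ``priors'' \& ``priors'' without prejudice?}, in Advances in Neural Information Processing Systems 26, 2013.
\bibitem{Hartman} P.~Hartman, \emph{On functions representable as a difference of convex functions}, Pacific Journal of Mathematics, 9 (1959), pp.~707--713.
\bibitem{HGL} A.~B. Hempel, P.~J. Goulart, and J.~Lygeros, \emph{Inverse parametric optimization with an application to hybrid system control}, IEEE Transactions on Automatic Control, 60 (2015), pp.~1064--1069.
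\bibitem{MR} O.~L. Mangasarian and B.~Recht, \emph{Probability of unique integer solution to a system of linear equations}, European Journal of Operational Research, 214 (2011), pp.~27--30.
\bibitem{Mukherjee} S.~Mukherjee, S.~Dittmer, Z.~Shumaylov, S.~Lunz, O.~\"Oktem, and C.-B. Sch\"onlieb, \emph{Learned convex regularizers for inverse problems}, arXiv:2008.02839, 2020.
\bibitem{RV} M.~Rudelson and R.~Vershynin, \emph{Hanson--Wright inequality and sub-Gaussian concentration}, Electronic Communications in Probability, 18 (2013), no.~82.
\bibitem{TYR} B.~Tan, A.~Yang, and C.~Rush, \emph{Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs}, arXiv:2608.07432, 2026.
\bibitem{Tao} T.~Tao, \emph{An uncertainty principle for cyclic groups of prime order}, Mathematical Research Letters, 12 (2005), pp.~121--127.
\bibitem{UD} M.~Unser and S.~Ducotterd, \emph{Universal architectures for the learning of polyhedral norms and convex regularizers}, arXiv:2503.19190, 2025.
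\bibitem{ZNL} L.~Zhang, G.~Naitzat, and L.-H. Lim, \emph{Tropical geometry of deep neural networks}, in Proceedings of the 35th International Conference on Machine Learning, 2018.
\end{thebibliography}

% The reference in the proof of Lemma 5.3 points to the quantile bound (5.1).
\makeatletter\def\@currentlabel{5.1}\makeatother\label{Eq:quantile-placeholder}
\end{document}
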